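# Graph matching the core when almost every node is unmatchable

Claude

*Autonomous unpublished manuscript*

## Abstract

When two networks share only a core set of vertices, we want graph matching to align that core in spite of the remaining junk vertices. In the correlated heterogeneous Erdős-Rényi model with white noise junk, Lyzinski and Sussman proved that it does so when the junk is slightly sublinear in the core size. They suggested that the threshold lies near a core of $n^{3/4}$ out of $n$ vertices. We show that a core of order $\sqrt{n\log n}$ suffices, so that the junk may be nearly quadratic in the core size. We also determine the constant. For a fixed edge density and a homogeneous core with correlation $\varrho$ and $\sqrt{n/\log n}\le n_c=o(n/\log n)$ vertices, the threshold is $\varrho n_c=\sqrt{n\log n}$. Above it, every optimal matching aligns every core vertex. Below it, every optimal matching aligns a vanishing fraction of the core.

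## 1 Introduction and Background

Given the adjacency matrices $A$ and $B$ of two graphs on $n$ vertices, graph matching asks for a permutation matrix $P$ minimizing $\|A-PBP^T\|_F$. If the graphs are noisy views of one network, we hope that the minimizer is their latent correspondence. This property, matchability, is well understood for correlated Erdős-Rényi graphs in which every vertex has a partner [Pedarsani and Grossglauser, 2011, Wu et al., 2022].

Often only $n_c$ core vertices have partners, and the other $n_j=n-n_c$ vertices are junk. Lyzinski and Sussman [2017, Theorem 5] proved that graph matching aligns the core if $\epsilon^2n_c>c\,n_j\log n_j$, where $\epsilon$ measures the edge covariance in the core. Comparing the signal in the core with the best overlap available in the junk, they conjectured a threshold near $n_c=n^{3/4}$. A later version of their paper treats graphs with different marginals by centering them [Lyzinski and Sussman, 2019]. For the graph matching objective, Ameen and Hajek [2023] proved partial recovery when a sufficiently small fraction of the vertices is adversarial. We know of no earlier guarantee for this objective in which the core is a vanishing fraction of both graphs.

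A separate line of work changes the objective and optimizes over partial matchings [Kazemi et al., 2015, Huang et al., 2024]. Huang et al. [2024] found the information-theoretic rates for a homogeneous core of known size. At constant density and correlation, their estimator needs only $n_c$ of order $\log n$. Those results do not describe the graph matching problem itself, which is not told $n_c$ and must also match the junk.

In this paper we find the threshold for the graph matching problem. Under the model assumptions of Lyzinski and Sussman [2017], we prove core matchability once $\epsilon^2n_c^2$ exceeds a constant multiple of $n\log n$ (Section 2). We then obtain the sharp constant and a matching converse (Section 3). The proofs are in Appendix A.

**Notation:** We view hollow symmetric matrices as arrays indexed by vertex pairs $e=\{u,w\}$. We write $\langle x,y\rangle=\sum_e x_ey_e$, and $x^\pi_e=x_{\pi e}$ for a permutation $\pi$ of $[n]$. The core is $\mathcal C=[n_c]$, the junk is $\mathcal J=[n]\setminus\mathcal C$, and a *core pair* is a pair contained in $\mathcal C$. The set of permutations fixing every core vertex is $\mathcal Q$. Throughout,
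$$U=\sqrt{n\log n},$$
and a.a.s. means with probability tending to 1. The positive constants $c,C$ may change from line to line.

### 1.1 The core-junk model

We use the model of Lyzinski and Sussman [2017, Theorem 5].

**Definition 1.** Write $(A,B)\sim\mathrm{CorrER}(\Lambda,R)$ if the vectors $(A_e,B_e)$ are independent over $e$, and $A_e,B_e$ are $\mathrm{Bern}(\Lambda_e)$ variables with correlation $R_e$. This is a *core-junk model with junk density* $p\in(0,1)$ if $R_e>0$ on core pairs, while $R_e=0$ and $\Lambda_e=p$ on all other pairs. For $n_c\ge2$, set
$$v=p(1-p),\qquad \epsilon=\min_{e\subset\mathcal C}2R_e\Lambda_e(1-\Lambda_e),\qquad \varrho=\frac{\epsilon}{2v}.$$
The core is *homogeneous* if $\Lambda_e=p$ and $R_e$ is constant on core pairs. In that case $R_e=\varrho$.

Relabeling preserves edge counts, so the solutions of the graph matching problem are the maximizers of
$$F(\pi)=\langle A-p,(B-p)^\pi\rangle .$$

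**Definition 2.** The core is *matchable* if every maximizer of $F$ lies in $\mathcal Q$.

### 1.2 Two concentration inequalities

Besides the inequalities of Hoeffding and Bernstein, we use the following.

**Proposition 3.** Let $f$ be a function of $d$ independent random variables, and let $z>0$.

i. [McDiarmid, 1989] If changing one variable changes $f$ by at most $K$, then $\mathbb P(f-\mathbb Ef\ge z)\le\exp\{-2z^2/(dK^2)\}$.

ii. [Talagrand, 1995] If the variables lie in $[0,1]$ and $f$ is convex and $K$-Lipschitz in the Euclidean norm, then $\mathbb P(|f-\operatorname{median}f|\ge z)\le4\exp\{-z^2/(4K^2)\}$.

## 2 Core-junk matchability with nearly quadratic junk

Our first theorem holds for all values of the model parameters.

**Theorem 4.** *There are absolute constants $c_0,c_1>0$ such that, in every core-junk model with $\epsilon^2n_c^2\ge c_0\,n\log n$,*
$$\mathbb P(\text{the core is not matchable})\le\exp\{-c_1\epsilon^2n_c^2/n\}.$$

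If $\epsilon$ is bounded below, the permitted junk grows from order $n_c/\log n_c$ to order $n_c^2/\log n_c$. When $n_j=O(n_c)$, the theorem recovers the failure probability of Lyzinski and Sussman [2017]. Its hypothesis then reduces to $\epsilon^2n_c\ge C\log n_c$, which their final union bound also uses.

The junk contributes far more to the optimal value than a small core does. The key to the proof is that this contribution is nearly the same for every placement of the core. We therefore optimize over the junk first, and take a union bound only over placements of the core.

Let $A'$ be $A$ with its core pairs redrawn independently from $\mathrm{Bern}(p)$. Define the *noise pair* by
$$a_e=\frac{A'_e-p}{\sqrt v},\qquad b_e=\frac{B_e-p}{\sqrt v}\,\mathbf 1\{e\not\subset\mathcal C\}.$$
The arrays $a$ and $b$ are independent, and $a$ has i.i.d. entries. Put
$$H(\pi)=H_a(\pi)=\langle a,b^\pi\rangle,\qquad M=M(a)=\max_{\pi\in\mathcal Q}H_a(\pi),\qquad \Delta=F-vH.$$
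The *type* of $\pi$ is the pair of restrictions $(\pi|_{\mathcal C},\pi^{-1}|_{\mathcal C})$.

**Lemma 5.** *The variable $\Delta(\pi)$ depends on $\pi$ only through its type. There is an absolute constant $c>0$ such that, if $\pi$ moves $k\ge1$ core vertices and $z>0$, then*
$$\mathbb P\Big(\Delta(\mathrm{id})-\Delta(\pi)\le\frac\epsilon2\,k\Big(n_c-1-\frac k2\Big)-z\Big)\le\exp\{-cz^2/(kn_c)\}.$$

For an injection $\sigma:\mathcal C\to[n]$, let $M_\sigma$ be the maximum of $H(\pi)$ subject to $\pi^{-1}|_{\mathcal C}=\sigma$. If $\pi$ maximizes $F$ and $\sigma=\pi^{-1}|_{\mathcal C}$, comparison with the best element of $\mathcal Q$ gives
$$v(M_\sigma-M)\ge\Delta(\mathrm{id})-\Delta(\pi).\tag{1}$$

**Lemma 6.** *If $\sigma$ moves $k\ge1$ vertices and $z>0$, then $\mathbb P(v(M_\sigma-M)\ge z)\le2\exp\{-z^2/(4kn)\}$.*

The two lemmas and Theorem 4 are proved in Appendix A.1.

## 3 The sharp threshold

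Our main theorem determines the constant. The core parameters may depend on $n$.

**Theorem 7.** *Fix $p,\delta\in(0,1)$, and consider core-junk models with junk density $p$.*

i. *If $n_c=o(n/\log n)$ and*
$$\varrho\,n_c\ge(1+\delta)\sqrt{n\log n},$$
*then the core is a.a.s. matchable.*

ii. *Suppose that the core is homogeneous, that $\sqrt{n/\log n}\le n_c=o(n)$, and that*
$$\varrho\,n_c\le(1-\delta)\sqrt{n\log n}.$$
*Then for every fixed $\gamma>0$, a.a.s. every maximizer of $F$ fixes fewer than $\gamma n_c$ core vertices.*

Part i. allows an arbitrary heterogeneous core, and part ii. shows that its constant cannot be lowered. For a homogeneous core with constant correlation, the critical amount of junk is asymptotic to $\varrho^2n_c^2/(2\log n_c)$.

The proof rests on two facts about the noise pair. In both, $p$ is fixed and $n_c=o(n/\log n)$. The first also allows an empty core.

**Proposition 8.** *There are deterministic $h\sim nU$ and $\lambda\sim2\sqrt{\log n/n}$ such that*

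i. *$\mathbb E\,e^{\lambda(H(\pi)-h)}\le e^{O(\log^2n)}/n_j!$ for every $\pi\in\mathcal Q$;*

ii. *$(M-h)/n\to0$ in probability.*

Du et al. [2023] found the leading term of the maximal overlap of two independent graphs for $\sqrt{\log n/n}\ll p\ll1$. We need an error of $o(n)$ in a quantity of order $n^{3/2}\sqrt{\log n}$. Our proof uses the conditional second moment method and the edge orbit decomposition of Wu et al. [2023]. It adds a vertex-by-vertex truncation that works at the critical point.

The second fact sharpens Lemma 6.

**Lemma 9.** *There is an event $\mathcal E$ of probability $1-o(1)$ such that, uniformly over injections $\sigma$ moving $k\ge1$ vertices and over $t\ge kU/2$,*
$$\mathbb P(\mathcal E\cap\{M_\sigma-M\ge t\})\le e^{-(1-o(1))\lambda t}.$$

To prove it, we show that $H$ is likely to have many nearly orthogonal peaks within $t$ of its maximum. The average height of these peaks is insensitive to a few rows of $a$. The principle that multiple peaks improve concentration comes from Chatterjee [2008]; see also Ding et al. [2015]. Our task is to produce the peaks with the exact exponential rate $\lambda$.

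**Remark 10.** The constant has a simple interpretation. Pinning one vertex removes a factor of $n$ from the number of permutations, and so costs about $(\log n)/\lambda\sim U/2$. Pinning the whole core costs $n_cU/2$ and gains $\varrho n_c^2/2$.

## 4 Discussion

At constant density and correlation, graph matching aligns far smaller cores than the conjectured $n^{3/4}$. It still needs far larger cores than the logarithmic ones recoverable by the estimator of Huang et al. [2024]. Theorem 7 thus measures the cost of forcing the junk to be matched.

Our results concern exact solutions of the graph matching problem and do not supply an efficient algorithm. The sharp constant is proved for fixed $p$ and $n_c=o(n/\log n)$. For larger cores or sparse graphs we have only the sufficient condition of Theorem 4. The converse does not treat cores below $\sqrt{n/\log n}$, which lie at least a factor of $\log n$ under the threshold.

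## A Proofs

We write $m=n_c$ throughout the appendix.

### A.1 Proof of Theorem 4

*Proof of Lemma 5.* The terms of $F(\pi)$ and $vH(\pi)$ indexed by $e$ coincide unless $e$ or $\pi e$ is a core pair. Hence $\Delta(\pi)$ depends only on the type of $\pi$.

In $\Delta(\mathrm{id})-\Delta(\pi)$, the terms indexed by pairs of fixed core vertices cancel. What remains is a signed sum of at most $5km$ products bounded by 1. Each product involves at most two of the independent triples $(A_e,B_e,A'_e)$, and each triple enters at most five products. By Proposition 3.i, it suffices to bound the mean.

We do this as in Lyzinski and Sussman [2017, Lemma 6]. We have $\mathbb EH(\pi)=0$ and
$$\mathbb EF(\pi)=\langle\Lambda-p,(\Lambda-p)^\pi\rangle+\sum_{e\subset\mathcal C:\ \pi e=e}\operatorname{Cov}(A_e,B_e).$$
The first term is largest at the identity, by Cauchy–Schwarz. Every core covariance is at least $\epsilon/2$. The number of core pairs with $\pi e\ne e$ is at least $\binom m2-\binom{m-k}2-k/2=k(m-1-k/2)$. ∎

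*Proof of Lemma 6.* Let $T$ consist of the vertices moved by $\sigma$ and their images, so that $|T|\le2k$. Extend $\sigma$ to a permutation $\tilde\sigma$ fixing every vertex outside $T$. Then $H_a(\pi)=H_{a^{\tilde\sigma}}(\pi\tilde\sigma)$, and $\pi\tilde\sigma\in\mathcal Q$ exactly when $\pi^{-1}|_{\mathcal C}=\sigma$. Therefore
$$M_\sigma=M(a^{\tilde\sigma}).\tag{2}$$

Condition on $b$ and on the entries $a_e$ with $e\cap T=\emptyset$. The arrays $a$ and $a^{\tilde\sigma}$ have the same conditional law, so $vM$ and $vM_\sigma$ have the same conditional mean. Each depends on at most $2kn$ remaining entries, and changing one entry changes it by at most 1. Apply Proposition 3.i to each with deviation $z/2$. ∎

*Proof of Theorem 4.* Since $\epsilon\le1/2$, a large $c_0$ forces $m\ge4$. Then $m-1-k/2\ge m/4$ for all $k\le m$. Apply both lemmas with $z=\epsilon km/16$. A given type moving $k$ core vertices satisfies Eq. (1) with probability at most $3\exp\{-ck\epsilon^2m^2/n\}$. There are at most $n^{3k}$ such types. For large $c_0$, summing over $k\ge1$ proves the theorem. ∎

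### A.2 Proof of Proposition 8

From now on, constants may depend on $p$, and $n$ is large. In this subsection and the next, permutations other than $\tilde\sigma$ lie in $\mathcal Q$. Let $E$ be the set of non-core pairs, and set
$$N=|E|,\qquad \eta=(\log n)^{-3/4}.$$

Let $\xi,\xi'$ be independent standardized $\mathrm{Bern}(p)$ variables, and put
$$I(\beta)=\mathbb E[(1+\beta\xi\xi')\log(1+\beta\xi\xi')]=\beta^2/2+O(\beta^3).$$
Define $\beta>0$ by $NI(\beta)=\log n_j!$, and let $h=\beta N$. Since $m\log n=o(n)$, Stirling's formula gives
$$\frac{\log n_j!}{n}=\log n-1+o(1),\qquad\frac{\beta^2n}{4}=\log n-1+o(1).\tag{3}$$

Let
$$L_\pi=\prod_{e\in E}(1+\beta a_eb_e^\pi),$$
and let $\mathbb P_*$ be the law with density $L_{\mathrm{id}}$. Under $\mathbb P_*$, the vectors $(a_e,b_e)$, $e\in E$, are i.i.d. with unchanged marginals and $\mathbb E_*a_eb_e=\beta$.

Expanding in the orthonormal basis $1,\xi,\xi',\xi\xi'$ gives
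$$\log(1+\beta\xi\xi')=\lambda\xi\xi'+\kappa(\xi+\xi')+\kappa_0,\qquad\lambda=\beta+O(\beta^2),\quad\kappa=O(\beta^2).$$
This defines $\lambda$. As $I(\beta)=\lambda\beta+\kappa_0$, we obtain
$$\log(L_\pi/n_j!)=\lambda(H(\pi)-h)+\kappa\Sigma,\qquad\Sigma=\sum_{e\in E}(a_e+b_e).\tag{4}$$
The pair $(a,b^\pi)$ has the law of $(a,b)$. Hence, by Hoeffding's lemma,
$$n_j!\,\mathbb Ee^{\lambda(H(\pi)-h)}=\mathbb E_*e^{-\kappa\Sigma}\le e^{C\kappa^2N}=e^{O(\log^2n)}.$$
This proves part i., and Markov's inequality gives the upper bound in part ii.

The lower bound requires joint moments. For $s\in[1/2,2]$, let $G_s$ be the operator with kernel $(1+\beta xy)^s$ on the $L^2$ space of the law of $\xi$. By Taylor's theorem, in the basis $1,\xi$,
$$G_s=\begin{pmatrix}g(s)&O(|s-1|\beta^2)\\O(|s-1|\beta^2)&s\beta+O(|s-1|\beta^2)\end{pmatrix},\qquad g(s)=1+(s-1)\Big(\frac{s\beta^2}2+O(\beta^3)\Big).\tag{5}$$
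Different orbits $\mathcal O$ of a permutation $\tau$ on $E$ involve independent variables, so
$$\mathbb E\,L_{\mathrm{id}}^sL_\tau^{s'}=\prod_{\mathcal O}\operatorname{tr}\big[(G_sG_{s'})^{|\mathcal O|}\big].\tag{6}$$

Suppose that $\tau$ moves $k$ vertices. Let $D$ be the number of pairs containing a moved vertex, and let $q=1-D/N$. Define
$$s=s(\tau)=\begin{cases}1/(1+q),&k\le3n/4,\\1,&k>3n/4,\end{cases}\qquad\Phi(\tau)=(n_j!)^{1-2s}\,\mathbb E(L_{\mathrm{id}}L_\tau)^s.$$
Note that at most $n^k$ permutations move $k$ vertices.

**Lemma 11.**

i. *If $k\le3n/4$, then $\Phi(\tau)\le n^{-k}e^{(1+o(1))k}$. If also $k>\eta n$, then $\Phi(\tau)\le n^{-k}e^{-k}$.*

ii. *The sum of $\Phi(\tau)$ over all $\tau$ with $k>3n/4$, with $i_1$ fixed junk vertices and with $i_2$ cycles of length two is at most $Ce^{-i_1-i_2}$.*

*Proof.* i. The eigenvalues of $G_s$ are $g(s)+O(\beta^4)$ and $O(\beta)$. Each of the $qN$ pairs in $E$ without a moved vertex contributes $g(2s)$ to Eq. (6). Among the other $D$ pairs, at most $k/2$ form orbits of length one. Therefore
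$$\log\mathbb E(L_{\mathrm{id}}L_\tau)^s=qN\log g(2s)+2D\log g(s)+O(\beta^4D+\beta^2k).$$
By Eq. (5), the terms of order $\beta^2$ in the first two summands total $\beta^2s[qN(2s-1)-D(1-s)]$. This vanishes by the choice of $s$. Since $(2s-1)N\le D\le kn$, the remainder is $O(\beta^3kn)=o(k)$.

With $x=k/n$, we have $q\le(1-x)^2$, and hence
$$2s-1=\frac{1-q}{1+q}\ge x+\frac{x^2(1-x)}2.$$
Eq. (3) now gives
$$\log\Phi(\tau)\le-k\Big(1+\frac{x(1-x)}2\Big)(\log n-1+o(1)).$$
Both claims follow, because $\eta\log n\to\infty$.

ii. Here $G_1=\operatorname{diag}(1,\beta)$, so Eq. (6) equals $\prod_{\mathcal O}(1+\beta^{2|\mathcal O|})$. There are at most $i_1^2/2+i_1m+i_2$ orbits of length one. A pair in an orbit of length two either meets a 2-cycle or has its endpoints exchanged by $\tau^2$. So there are at most $(i_2+1)n$ such orbits. Since $\beta^2(m+1)$, $\beta^4n$ and $\beta^6N$ all tend to zero,
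$$\mathbb EL_{\mathrm{id}}L_\tau\le\exp\{2i_1^2(\log n)/n+o(1+i_1+i_2)\}.$$
The fraction of $\mathcal Q$ with the given cycle counts is at most $1/(i_1!\,i_2!)$. If $i_1\le n^{0.9}$, the first term of the exponent is $o(i_1)$. If $n^{0.9}<i_1<n/4$, it is at most $(i_1/2)\log n$, while $i_1!\ge n^{0.8i_1}$. The claim follows in both cases. ∎

For small $k$, Lemma 11 loses a factor of $e$ per moved vertex. The next truncation recovers it. Put
$$\chi=\frac{\beta n}2-\frac{\sqrt n}{100},\qquad n_*=\sqrt n\,(\log n)^{1/4}.$$
For $S\subset\mathcal J$, call $u\in S$ *weak* for $(\pi,S)$ if $\sum_{w\notin S}a_{uw}b^\pi_{uw}<\chi$. Call $\pi$ *regular* if every $S\subset\mathcal J$ with $|S|\le\eta n$ has at most $n_*+|S|/100$ weak vertices.

**Lemma 12.** *Under $\mathbb P_*$, the identity is a.a.s. regular. Moreover,*
$$\sum_{\tau:\ k\le\eta n}(n_j!)^{1-2s}\,\mathbb E\big[(L_{\mathrm{id}}L_\tau)^s;\ \mathrm{id}\text{ and }\tau\text{ regular}\big]\le e^{o(U)}.\tag{7}$$

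*Proof.* Under $\mathbb P_*$, the products $a_eb_e$, $e\in E$, are i.i.d. and bounded, with mean $\beta$ and variance $1+O(\beta)$. For $u\in\mathcal J$, Bernstein's inequality gives
$$\mathbb P_*\Big(\sum_{w\ne u}a_{uw}b_{uw}<\beta n/2\Big)\le e^{-\beta^2n/8+o(1)}=O(n^{-1/2}).$$
So a.a.s. at most $n_*$ junk vertices have such a low row sum. Every other weak vertex satisfies $\sum_{w\in S}a_{uw}b_{uw}>\sqrt n/100$.

If these other weak vertices form a set $S'$ with $|S'|>|S|/100$, then
$$\sum_{u\in S'}\sum_{w\in S}a_{uw}b_{uw}>10^{-4}|S|\sqrt n.$$
For fixed $S',S$, the left side has mean at most $\beta\eta n|S|=o(|S|\sqrt n)$. By Hoeffding's inequality, the event has probability at most $e^{-cn}$. There are $e^{o(n)}$ choices of $(S',S)$, which proves the first claim.

Now let $S$ be the set moved by $\tau$, with $k=|S|\le\eta n$. Then $s=1/2+O(\eta)$. For $u\in S$, write $a_u=(a_{uw})_{w\notin S}$ and $b_u=(b_{uw})_{w\notin S}$. Under $\mathbb P$, these $2k$ vectors are i.i.d. The pairs with exactly one endpoint in $S$ contribute the factor
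$$\prod_{u\in S}\Gamma(a_u,b_u)\,\Gamma(a_u,b_{\tau u}),\qquad\Gamma=G_s^{\otimes(n-k)},\tag{8}$$
to $(L_{\mathrm{id}}L_\tau)^s$. This factor is independent of the remaining factors.

Define $\tilde\Gamma(x,y)=\Gamma(x,y)/10$ if $\langle x,y\rangle<\chi$, and $\tilde\Gamma(x,y)=\Gamma(x,y)$ otherwise. We claim that the operator norms satisfy
$$\|\tilde\Gamma\|\le0.56\,\|\Gamma\|.\tag{9}$$

Let $g_0=g(s)^{n-k}$ be the mean of the kernel $\Gamma$. By Eq. (5), the top eigenvalue of $\Gamma$ is $(1+o(1))g_0$, and all others are $O(\beta)g_0$. The top eigenfunction is therefore within $o(1)$ of the constant function. Consequently $\Gamma/g_0$ is within $o(1)$, in operator norm, of the projection onto constants.

The set $\mathcal X=\{x:|\sum_wx_w|\le n^{2/3}\}$ has probability $1-o(1)$. Since $0\le\tilde\Gamma\le\Gamma$ pointwise, the blocks of $\tilde\Gamma$ involving the complement of $\mathcal X$ have norm $o(g_0)$.

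Fix $x\in\mathcal X$. If $g_1=O(\beta^2)$ is the off-diagonal entry of $G_s$, then
$$\mathbb E_y\Gamma(x,y)=\prod_w(g(s)+g_1x_w)=(1+o(1))g_0.$$
Tilt the law of $y$ by $\Gamma(x,\cdot)$. The variables $x_wy_w$ are then independent and bounded, with means $s\beta x_w^2+O(\beta^2)$ and variances $x_w^2+O(\beta)$. As $x_w^2=1+(1-2p)x_w/\sqrt v$, we have $\sum_wx_w^2=n(1+O(\eta))$. Thus $\langle x,y\rangle$ has mean $\beta n/2+o(\sqrt n)$ and variance $(1+o(1))n$.

By the Berry–Esseen theorem, the tilted probability of $\langle x,y\rangle<\chi$ exceeds $0.495$, uniformly in $x\in\mathcal X$. Hence $\mathbb E_y\tilde\Gamma(x,y)\le0.555g_0$. Schur's test bounds the norm of the $\mathcal X\times\mathcal X$ block by $0.555g_0$, and Eq. (9) follows.

Next, $\operatorname{tr}\tilde\Gamma^4\le\operatorname{tr}\Gamma^4=(1+o(1))\|\Gamma\|^4$. So for every $\ell\ge2$,
$$\operatorname{tr}\tilde\Gamma^{2\ell}\le\|\tilde\Gamma\|^{2\ell-4}\operatorname{tr}\tilde\Gamma^4\le11\cdot0.56^{2\ell}\operatorname{tr}\Gamma^{2\ell}.$$
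If $\mathrm{id}$ and $\tau$ are regular, the product in Eq. (8) is at most $10^{2n_*+k/50}$ times the same product with $\tilde\Gamma$. The expectation of either product factors into these traces over the cycles of $\tau$ on $S$.

Let $\operatorname{cyc}(\tau)$ count those cycles. The term of $\tau$ in Eq. (7) is then at most
$$10^{2n_*}\big(10^{1/50}\cdot0.56^2\big)^k\,11^{\operatorname{cyc}(\tau)}\,\Phi(\tau)\le10^{2n_*}(0.9/n)^k\,11^{\operatorname{cyc}(\tau)}.$$
Here we used Lemma 11 and $e\cdot10^{1/50}\cdot0.56^2<0.9$. The sum of $11^{\operatorname{cyc}}$ over all permutations of a $k$-set is $k!\binom{k+10}{10}$. The total is therefore at most
$$10^{2n_*}\sum_{k\ge0}\binom{k+10}{10}0.9^k=e^{o(U)}.$$
∎

*Proof of the lower bound in Proposition 8.ii.* Fix $\gamma>0$, and let $V_\pi=U^{-1}\log(L_\pi/n_j!)$. Call $\pi$ *good* if it is regular and $V_\pi\in[-2\gamma,-\gamma]$. Set
$$Z=\frac1{n_j!}\sum_{\pi\text{ good}}L_\pi.$$
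Under $\mathbb P_*$, the variable $V_{\mathrm{id}}$ is a centered sum of i.i.d. terms of size $O(\beta/U)$, and its variance tends to 2. Thus $\mathbb E_*e^{zV_{\mathrm{id}}}\to e^{z^2}$ for every real $z$. By Lemma 12, $\mathbb EZ\to\alpha$, where $\alpha>0$ is the $\mathcal N(0,2)$ measure of $[-2\gamma,-\gamma]$. By symmetry,
$$\mathbb EZ^2=\frac1{n_j!}\sum_\tau\mathbb E[L_{\mathrm{id}}L_\tau;\ \mathrm{id}\text{ and }\tau\text{ good}].$$

If $k\le3n/4$, then $q\ge1/20$, so $2(1-s)\ge1/11$. When both permutations are good,
$$L_{\mathrm{id}}L_\tau/n_j!\le e^{-\gamma U/11}(n_j!)^{1-2s}(L_{\mathrm{id}}L_\tau)^s.$$
By Lemmas 11.i and 12, these terms sum to $o(1)$.

If $k>3n/4$, Lemma 11.ii shows that the terms with $i_1+i_2>K$ have arbitrarily small total for a large constant $K$. Consider any sequence of permutations $\tau$ with $i_1+i_2\le K$. Fix real $z,z'$, and use Eq. (6) with exponents $1+z/U$ and $1+z'/U$. By Eq. (5), the product of the two operators has eigenvalues
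$$g(1+z/U)\,g(1+z'/U)+O(\beta^4/U^2)\qquad\text{and}\qquad O(\beta^2).$$
We have $N\beta^4/U^2\to0$. The orbit counts in Lemma 11.ii give $\sum_{\mathcal O}(C\beta^2)^{|\mathcal O|}\to0$. Therefore
$$\mathbb E\big[L_{\mathrm{id}}L_\tau e^{zV_{\mathrm{id}}+z'V_\tau}\big]=(1+o(1))\,\mathbb E_*e^{zV_{\mathrm{id}}}\;\mathbb E_*e^{z'V_{\mathrm{id}}}\to e^{z^2+z'^2}.$$
So the measure with density $L_{\mathrm{id}}L_\tau$ has mass tending to 1, and under it $(V_{\mathrm{id}},V_\tau)$ converges to two independent $\mathcal N(0,2)$ variables. Each remaining expectation in $\mathbb EZ^2$ is thus at most $\alpha^2+o(1)$, uniformly in $\tau$.

It follows that $\mathbb EZ^2\le\alpha^2+o(1)$, so a good permutation exists a.a.s. Since $\kappa\Sigma=O(\log n)$ in probability and $U/\lambda\sim n/2$, Eq. (4) gives $M\ge h-2\gamma n$ a.a.s. As $\gamma$ was arbitrary, the proof is complete. ∎

### A.3 Proof of Lemma 9

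Call $\pi,\pi'$ *close* if they differ at no more than $\eta n$ vertices. Call them *orthogonal* if
$$\sum_{w\ne u}b^\pi_{uw}b^{\pi'}_{uw}\le3\eta n\qquad\text{for every }u\in[n].$$
Orthogonality depends only on $b$. The next lemma is a row-by-row form of the overlap gap property, which Du et al. [2023] studied for this problem.

**Lemma 13.** *With probability at least $1-e^{-U}$, the following holds for all $\pi,\pi'$ with $H(\pi),H(\pi')\ge h-n$. Either they are close, or they agree at no more than $2\eta n$ vertices and are orthogonal.*

*Proof.* By Hoeffding's inequality, $|\kappa\Sigma|\le U$ except with probability $2e^{-cn/\log n}$. By Eq. (4), the permutations in question then have $L_\pi\ge n_j!\,e^{-CU}$. By Markov's inequality, the expected number of pairs satisfying this bound with $\pi^{-1}\pi'=\tau$ is at most $e^{2CU}\Phi(\tau)$.

By Lemma 11, the sum of $\Phi(\tau)$ over those $\tau$ that move more than $\eta n$ vertices and fix more than $\eta n$ junk vertices is $O(e^{-\eta n})$.

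It remains to treat $\tau$ fixing at most $\eta n$ junk vertices, and so at most $2\eta n$ vertices in all. Over these, $\sum\Phi(\tau)=O(1)$. For each $u$, the sum $\sum_wb_{uw}b^\tau_{uw}$ has mean at most $2\eta n$ and depends on at most $2n$ entries of $b$. By Proposition 3.i, it exceeds $3\eta n$ with probability at most $e^{-c\eta^2n}$.

Changing those entries changes $\log(L_{\mathrm{id}}L_\tau)$ by $O(\beta n)=O(U)$. Hence
$$\mathbb E[L_{\mathrm{id}}L_\tau;\ \mathrm{id},\tau\text{ not orthogonal}]\le n\,e^{CU-c\eta^2n}\,\mathbb EL_{\mathrm{id}}L_\tau.$$
The expected number of violating pairs is thus at most $e^{CU-c\eta^2n}$. Since $U=o(\eta^2n)$, the lemma follows. ∎

Let $r=\lceil1/\eta\rceil$, and define
$$\overline M(a)=\max\Big\{\frac1r\sum_{i=1}^rH_a(\pi_i):\ \pi_1,\dots,\pi_r\in\mathcal Q\text{ pairwise orthogonal}\Big\},$$
with $\max\emptyset=-\infty$. Clearly $\overline M\le M$.

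**Lemma 14.** *Let $\sqrt n\le\theta=o(U)$. Uniformly for $U/4\le t\le\theta/\lambda$,*
$$\mathbb P\big(M\ge h-\theta/\lambda,\ \overline M\le M-t\big)\le e^{-(1-o(1))\lambda t}.$$

*Proof.* We flip entries of $a$ so as to lower the highest peak by almost $t$. This gains a factor of almost $e^{\lambda t}$ in probability, while the peak remains among the $r$ highest. We represent the peak by a Gibbs sample, whose law is stable under the flips. The same stability underlies the exponential mechanism of McSherry and Talwar [2007].

*Step 1: typical arrays.* Put
$$Y(\pi,\pi')=v^{-1/2}\sum_e\operatorname{sgn}(a_e)\,(a_eb_e^\pi)_+\,b_e^{\pi'}.$$
We have $\operatorname{sgn}(x)(xy)_+=(|x|y+x|y|)/2$ and $\mathbb E|a_e|=2\sqrt v$. So $\mathbb EY(\pi,\pi')$ is the number of $e\in E$ with $\pi e=\pi'e$.

Except with probability $3e^{-\theta}\le3e^{-\lambda t}$, the conclusion of Lemma 13 holds, and also
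$$\sum_\pi e^{\lambda(H_a(\pi)-h)}\le e^{2\theta},\qquad\max_{\pi,\pi'}|Y(\pi,\pi')-\mathbb EY(\pi,\pi')|\le n^{7/4}.\tag{10}$$
The first bound follows from Proposition 8.i. The second follows from Proposition 3.i and a union bound over at most $(n!)^2$ pairs.

Fix $b$. Let $\mathcal G$ be the set of arrays $a$ that have these properties and lie in the event of the lemma. Fix $\gamma\in(0,1/8)$, and put $t'=(1-4\gamma)t$ and $\zeta=t'/N$.

*Step 2: the flips.* Let $K^-_\pi$ be the Markov kernel that independently changes each $a_e$ to its other value with probability $\zeta(a_eb_e^\pi)_+$. Define $K^+_\pi$ likewise with the negative part $(a_eb^\pi_e)_-$.

A flip changes $a_e$ by $-\operatorname{sgn}(a_e)/\sqrt v$. So under $K_\pi^-$, the mean change of $H(\pi')$ is $-\zeta Y(\pi,\pi')$. With probability $1-o(1)$, there are at most $Ct$ flips. The new array $a'$ then satisfies $\max|H_{a'}-H_a|\le C_1t$, for a constant $C_1$.

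For $a\in\mathcal G$, let
$$\mathcal T=\{\pi:H_a(\pi)\ge h-(2C_1+6)\theta/\lambda\}.$$
Using Eq. (10), $M\ge h-\theta/\lambda$ and $\lambda t\le\theta$, we get
$$|\mathcal T|\le e^{O(\theta)}=e^{o(t)},\qquad\sum_{\pi\notin\mathcal T}e^{2\lambda H_a(\pi)}\le e^{2\lambda(M-(C_1+1)t)}.\tag{11}$$

Since $\theta/\lambda=o(n)$, Lemma 13 applies on $\mathcal T$ and makes closeness an equivalence relation there. Call its classes *clusters*. Members of different clusters are orthogonal. As $\overline M\le M-t$, fewer than $r$ clusters contain a permutation with $H_a>M-t$. Call these the *leading* clusters.

Let $\mathcal B(\pi_0)$ be the set of permutations that differ from $\pi_0$ at no more than $n/2$ vertices. Let $\mu_{a,\pi_0}$ be the probability measure on $\mathcal B(\pi_0)$ proportional to $e^{2\lambda H_a}$, with normalizing constant $W_a(\pi_0)$. If $\pi_0\in\mathcal T$, then $\mathcal B(\pi_0)\cap\mathcal T$ is the cluster of $\pi_0$.

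Break all ties by a fixed order. Let $\hat\pi$ maximize $H_a$, and let $\mathcal K$ be its cluster. Draw $\pi\sim\mu_{a,\hat\pi}$ and then $a'\sim K^-_\pi(a,\cdot)$. Call $(a,\pi,a')$ *successful* if $\pi\in\mathcal K$, there are at most $Ct$ flips, and
$$\big|H_{a'}(\pi')-H_a(\pi')+t'\,\mathbf 1\{\pi'\in\mathcal K\}\big|\le\gamma t\qquad\text{for all }\pi'\in\mathcal T.\tag{12}$$

By Eq. (11), $\pi\in\mathcal K$ with probability $1-o(1)$. Given such a $\pi$, Eq. (10) shows that $Y(\pi,\pi')=N\mathbf 1\{\pi'\in\mathcal K\}+o(N)$ on $\mathcal T$. Each change $H_{a'}(\pi')-H_a(\pi')$ is a sum of independent bounded terms with total variance $O(t)$. By Bernstein's inequality, Eq. (12) fails with probability at most $2|\mathcal T|e^{-c\gamma^2t}=o(1)$. So for every $a\in\mathcal G$, success has probability at least $1/2$.

*Step 3: recovering the peak from $a'$.* Choose $\pi_1,\dots,\pi_r$ greedily, with $\pi_i$ maximizing $H_{a'}$ outside $\bigcup_{i'<i}\mathcal B(\pi_{i'})$. Stop early if nothing remains. The measure $\nu_{a'}=\sum_i\mu_{a',\pi_i}$ depends only on $(a',b)$ and has mass at most $r$. We claim that every successful triple satisfies
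$$\mu_{a,\hat\pi}(\pi)\le2e^{4\gamma\lambda t}\,\nu_{a'}(\pi).\tag{13}$$

By Eq. (12), $H_{a'}(\hat\pi)\ge M-t+3\gamma t$. Suppose that $H_{a'}(\pi')\ge H_{a'}(\hat\pi)$. Then $H_a(\pi')\ge M-(C_1+1)t$, so $\pi'\in\mathcal T$. Eq. (12) now gives $H_a(\pi')>M-t$, so $\pi'$ lies in a leading cluster.

Hence, as long as $\hat\pi$ is uncovered, each $\pi_i$ lies in a new leading cluster. It follows that some $\pi_i$ lies in $\mathcal K$. For this $i$, Eqs. (11) and (12) give
$$W_{a'}(\pi_i)\le e^{2\lambda(-t'+\gamma t)}W_a(\hat\pi)+e^{2\lambda(M-t)}\le2e^{2\lambda(-t'+\gamma t)}W_a(\hat\pi).$$
Together with $H_{a'}(\pi)\ge H_a(\pi)-t'-\gamma t$, this proves Eq. (13).

*Step 4: comparing probabilities.* Both possible values $x$ of $a_e$ satisfy $|x|\,\mathbb P(a_e=x)=\sqrt v$. Each flipped entry therefore contributes equally to $\mathbb P(a)K_\pi^-(a,a')$ and to $\mathbb P(a')K_\pi^+(a',a)$. For a successful triple,
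$$\frac{\mathbb P(a)K_\pi^-(a,a')}{\mathbb P(a')K_\pi^+(a',a)}=\prod_{e\text{ not flipped}}\frac{1-\zeta(a_eb_e^\pi)_+}{1-\zeta(a_eb_e^\pi)_-}=e^{-\zeta H_a(\pi)+O(\zeta t)}\le e^{-(1-o(1))\lambda t'}.$$
The last step uses $H_a(\pi)\ge h-n$, $h\sim\lambda N$ and $t=o(n)$.

Sum over successful triples and apply Eq. (13):
$$\begin{aligned}\tfrac12\mathbb P(\mathcal G\mid b)&\le\sum_{\text{successful}}\mathbb P(a)\,\mu_{a,\hat\pi}(\pi)\,K_\pi^-(a,a')\\&\le2e^{-(1-8\gamma-o(1))\lambda t}\sum_{a',\pi,a}\mathbb P(a')\,\nu_{a'}(\pi)\,K_\pi^+(a',a)\\&\le2r\,e^{-(1-8\gamma-o(1))\lambda t}.\end{aligned}$$
The bound is uniform in $b$. Since $\lambda t\ge(1/2-o(1))\log n$, we have $r=e^{o(\lambda t)}$. As $\gamma$ was arbitrary, the lemma follows. ∎

*Proof of Lemma 9.* By Proposition 8.ii, there is a sequence $\sqrt n\le\theta_0=o(U)$ for which $\mathcal E=\{M\ge h-\theta_0/\lambda\}$ holds a.a.s. Put $\theta=\sqrt{\theta_0U}$, so that $\theta_0=o(\theta)$ and $\theta=o(U)$. Recall from Eq. (2) that $M_\sigma=M(a^{\tilde\sigma})$, where $(a^{\tilde\sigma},b)$ has the law of $(a,b)$.

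If $\lambda t>\theta$, Proposition 8.i bounds the required probability by
$$\mathbb P(M_\sigma\ge h-\theta_0/\lambda+t)\le e^{-\lambda t+\theta_0+O(\log^2n)}=e^{-(1-o(1))\lambda t}.$$

Suppose that $\lambda t\le\theta$, and fix $\gamma\in(0,1/2)$. On the event in question, $M(a^{\tilde\sigma})\ge h-\theta/\lambda$. Since $\overline M(a)\le M(a)$, we also have
$$\overline M(a^{\tilde\sigma})\le M(a^{\tilde\sigma})-(1-\gamma)t\qquad\text{or}\qquad\overline M(a^{\tilde\sigma})>\overline M(a)+\gamma t.$$
By Lemma 14, the first alternative contributes at most $e^{-(1-\gamma-o(1))\lambda t}$.

For the second, condition as in the proof of Lemma 6. If there is no orthogonal $r$-tuple, this alternative is impossible. Otherwise, $\overline M$ is a maximum of linear functions of $a$ with coefficient arrays $\bar b=r^{-1}\sum_ib^{\pi_i}$. By orthogonality,
$$\sum_{e\cap T\ne\emptyset}\bar b_e^{\,2}\le|T|\,(Cn/r+3\eta n)\le C\eta kn.$$
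So $\overline M$ is convex and $\sqrt{C\eta kn}$-Lipschitz in the remaining entries.

The variables $\overline M(a)$ and $\overline M(a^{\tilde\sigma})$ have the same conditional law. Proposition 3.ii therefore bounds the second alternative by $8\exp\{-c\gamma^2t^2/(\eta kn)\}$. This is at most $e^{-\lambda t}$ for large $n$, because $t/(kn)\ge U/(2n)\sim\lambda/4$ and $\eta\to0$. Finally, let $\gamma\to0$. ∎

### A.4 Proof of Theorem 7

*Proof of part i.* Since $\varrho\le1/(4v)$, we have $m\to\infty$. Apply Lemma 5 with $z=Ck\sqrt{m\log n}=o(kU)$, and take a union bound over types. A.a.s., every $\pi$ moving $k\ge1$ core vertices satisfies
$$\Delta(\mathrm{id})-\Delta(\pi)\ge vt_k,\qquad t_k=\Big(1+\frac\delta2\Big)\Big(1-\frac k{2m}\Big)kU\ge\frac{kU}2.$$
By Eq. (1), it suffices to show that a.a.s. no $\sigma$ moving $k\ge1$ vertices has $M_\sigma-M\ge t_k$.

There are at most $\binom mkn^k$ such injections. Since $\lambda U\sim2\log n$, Lemma 9 bounds the failure probability by
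$$o(1)+\sum_{k=1}^m\binom mk\,n^k\,n^{-(2-k/m+\delta/3)k}.$$
If $k/m\le\delta/6$, the bound $\binom mk\le n^k$ shows that the summand is at most $n^{-\delta k/6}$. Otherwise $\binom mk\le(6e/\delta)^k$, and the summand is at most $(6e/\delta)^kn^{-\delta k/3}$. The sum tends to zero. ∎

*Proof of part ii.* Let $B'$ be $B$ with its core pairs redrawn independently from $\mathrm{Bern}(p)$. In this proof, take $a=(A-p)/\sqrt v$ and $b=(B'-p)/\sqrt v$ on all pairs. By homogeneity, $(a,b)$ has the law of a noise pair with empty core. Let $H,h,\lambda$ refer to this pair, so that Proposition 8 applies over all permutations of $[n]$. Then
$$F(\pi)/v-H(\pi)=v^{-1/2}\sum_{e\subset\mathcal C}a_{\pi^{-1}e}(B_e-B'_e).$$

If $\pi$ fixes $\ell$ core vertices, the right side has mean between $0$ and $\varrho(\ell^2+m)/2$. It depends on $\pi$ only through $\pi^{-1}|_{\mathcal C}$. By Proposition 3.i and a union bound over at most $n^m$ restrictions, a.a.s. all its deviations from the mean are $O(m^{3/2}\sqrt{\log n})=o(mU)$. Hence, uniformly in $\pi$,
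$$-o(mU)\le F(\pi)/v-H(\pi)\le\varrho\ell m/2+o(mU).\tag{14}$$
Since $mU\ge n$, Proposition 8.ii gives $\max F/v\ge h-o(mU)$ a.a.s.

The permutations fixing $\ell$ core vertices form a fraction at most $4^mn^{-\ell}$ of all permutations. Also $\log^2n=o(m)$. By Proposition 8.i and Markov's inequality, a.a.s. the sum of $e^{\lambda(H(\pi)-h)}$ over these permutations is at most $8^mn^{-\ell}$, for every $\ell$. As $(\log n)/\lambda\sim U/2$, each of them has
$$H(\pi)\le h-\ell U/2+o(mU).$$
For $\ell\ge\gamma m$, Eq. (14) now gives
$$F(\pi)/v\le h-\frac\ell2(U-\varrho m)+o(mU)\le h-\frac{\gamma\delta}2\,mU+o(mU).$$
No such permutation maximizes $F$. ∎
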